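\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Fop}{\operatorname{F}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\corr}{\mathsf{corr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{DEF}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\title{Community Detection in Contextual Stochastic Block Models with Arbitrarily Many Weakly Correlated Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a hidden bisection of $n$ subjects that is observed through a Gaussian covariate matrix and $L$ networks, each generated from its own noisy copy of the bisection. Gong, Huang and Li showed that detection and weak recovery share a threshold $F=1$ when $L$, the degrees and the label correlation are constants. We give necessary and sufficient conditions for both tasks with no restriction on $L$, for all average degrees up to $n/2$, and for layer-dependent correlations that may vanish like a small power of $n$. Whenever a task is possible, it can be done in polynomial time with an absolute exponent.

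If the correlations stay bounded below, $F=1$ is the threshold for every $L$, and at $F=1$ detection is possible while recovery is not. If they vanish, neither task is governed by $F$ alone. For example, with a common correlation $\rho\to0$, recovery takes order $\rho^{-4}$, $\rho^{-3}$ or $\rho^{-2}$ layers according as each layer is below, at or above the Kesten--Stigum threshold.
\end{abstract}

\tableofcontents

\section{Introduction}

A population is often observed through many networks, say one for each platform or each week, along with a table of covariates. Every network has its own communities, and these agree only in part with the partition one would like to find. It is natural to ask how many networks are needed, and how good they have to be.

For two balanced communities this is well understood when the number of networks is fixed. One sparse network is governed by the Kesten--Stigum (KS) threshold \cite{MNS15,Mas14,MNS18}. Covariates were added in \cite{DSMM18,LS23}, and several networks with identical labels were treated in \cite{MN23,CNS22}. For correlated labels, the threshold was found at diverging degree in \cite{YLS25} and conjectured there for constant degree. Gong, Huang and Li \cite{GHL26} proved this conjecture, with covariates, for $L=O(1)$ layers. They remark that their recovery results extend to $L=o(\log n)$ with running time $n^{O(\log L)}$, and they expect detection to behave differently once $L\to\infty$.

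This paper removes the restriction on $L$. It also lets the correlations tend to zero, which is the regime where many layers are really needed. There are three contributions.
\begin{itemize}
\item We determine exactly when weak recovery is possible. The criterion is a trimmed version of the formula in \cite{GHL26}, in which layers that jointly carry little information are discarded.
\item We determine exactly when strong detection is possible. The criterion contains a second term, which can matter only for vanishing correlations.
\item We attain both limits in polynomial time, with an exponent that depends neither on $L$ nor on the distance to the threshold.
\end{itemize}

\subsection{The model and main results}

\begin{DEF}[Contextual multi-layer SBM]
Let $\bm x$ be uniform on $\{\pm1\}^n$. For $\ell\in[L]$ let $\bm x_\ell=\bm x\odot\bm z_\ell$, where the $\bm z_\ell(i)$ are independent signs of mean $\rho_\ell$. Put $\bm x_0=\bm x$ and $\rho_0=1$. Given the labels, the following observations are independent. The covariate matrix is $\bm Y=\sqrt{\mu/n}\,\bm x\bm u^\top+\bm Z$, where $\bm u\in\mathbb R^p$ and $\bm Z\in\mathbb R^{n\times p}$ have i.i.d.\ standard normal entries. The graph $\bm G_\ell$ contains each pair $\{i,j\}$ independently with probability $\frac{\lambda_\ell}{n}(1+\epsilon_\ell\bm x_\ell(i)\bm x_\ell(j))$. We call this law $\Pb$. The null law $\Qb$ is obtained by setting $\mu$ and all $\epsilon_\ell$ to zero.
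\end{DEF}

This is the model of \cite{GHL26}, except that $\rho_\ell$ may vary with $\ell$. All parameters are known and may depend on $n$. Throughout, $L\ge1$ is arbitrary and
\begin{equation}\label{eq-assum}
\gamma:=n/p\asymp1,\qquad 0\le\mu=O(1),\qquad 0<\lambda_\ell\le n/2,\qquad 0<\epsilon_\ell<1,\qquad n^{-c_0}\le\rho_\ell\le1,
\end{equation}
where $c_0\in(0,\frac1{10})$ is a small absolute constant.

\begin{DEF}
A test between $\Pb$ and $\Qb$ achieves \emph{strong detection} if both of its error probabilities tend to $0$. An estimator $\mathcal X\in\mathbb R^{n\times n}$ achieves \emph{weak recovery} if $\liminf_n\E_\Pb[\corr(\mathcal X)]>0$. Here $\corr(\mathcal X)=\langle\mathcal X,\bm x\bm x^\top\rangle/(n\|\mathcal X\|_{\Fop})$ and $\corr(0)=0$.
\end{DEF}

The signal strengths are $a_0=\mu^2/\gamma$ and $a_\ell=\epsilon_\ell^2\lambda_\ell/(1-\lambda_\ell/n)$ for $\ell\in[L]$. Allowing the value $+\infty$, define
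\begin{equation}
\Theta_\ell(t)=\frac{\rho_\ell^4\,t}{(1-(1-\rho_\ell^4)t)_+},\qquad
\Theta(a)=\sum_{\ell=0}^L\Theta_\ell(a_\ell),\qquad
F=\max\Big\{\max_\ell a_\ell,\ \Theta(a)\Big\}.
\end{equation}
Apart from the positive part and the factors $1-\lambda_\ell/n$, this $F$ is the function of \cite{GHL26}. The new ingredient is a \emph{cost} for each layer,
\begin{equation}
\omega_\ell=\rho_\ell^2(\rho_\ell+\Delta_\ell),\qquad\text{where }\Delta_\ell=(1-1/a_\ell)_+,
\end{equation}
and the \emph{trimmed} quantity
\begin{equation}
F_\eta=\min\Big\{a_0+\sum_{\ell\in[L]\setminus D}\Theta_\ell(a_\ell)\ :\ D\subset[L],\ \sum_{\ell\in D}\omega_\ell\le\eta\Big\}.
\end{equation}

\begin{thm}\label{thm-main}
There is an absolute constant $c_0>0$ such that the following holds under \eqref{eq-assum}.
\begin{itemize}
\item[(i)] Weak recovery is possible if and only if $\liminf_nF_\eta>1$ for some constant $\eta>0$.
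\item[(ii)] Strong detection is possible if and only if $\ \sum_{\ell=1}^La_\ell^3+\dfrac1{(1-F)_+}\to\infty$.
\end{itemize}
Each task, when possible, is achieved by a randomized algorithm that uses $O(n^6L^3)$ arithmetic operations.
\end{thm}

The first corollary contains \cite[Theorem 1.5]{GHL26}. It extends that theorem to every $L$ and decides the case $F=1$.

\begin{cor}\label{cor-const}
Suppose $\min_\ell\rho_\ell=\Omega(1)$. Then weak recovery is possible if and only if $\liminf F>1$, and strong detection is possible if and only if $\liminf F\ge1$.
\end{cor}
\begin{proof}
Since $\omega_\ell\ge\rho_\ell^3$, we have $F_\eta=\Theta(a)$ for small $\eta$. Since $\Theta_\ell(t)\ge t$ for $t\ge1$, we have $F=\Theta(a)$ whenever $F\ge1$. If $F<1$, then $\sum a_\ell^3\le\Theta(a)/\min\rho_\ell^4=O(1)$.
\end{proof}

\begin{cor}\label{cor-three}
Fix $a_0<1$ and $\bar a>0$. Suppose $a_\ell=\bar a$ and $\rho_\ell=\rho\to0$ for all $\ell\in[L]$. Then strong detection is possible as soon as $L\to\infty$, whereas weak recovery is possible if and only if
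\[
\begin{cases}
\liminf L\rho^4>(1-a_0)(1-\bar a)/\bar a &\text{when }\bar a<1,\\
\liminf L\rho^3>0&\text{when }\bar a=1,\\
\liminf L\rho^2>0&\text{when }\bar a>1.
\end{cases}
\]
\end{cor}
\begin{proof}
The minimum defining $F_\eta$ keeps $(L-\lfloor\eta/\omega_1\rfloor)_+$ layers. In the three cases, $\Theta_1(\bar a)$ is eventually $(1+o(1))\rho^4\bar a/(1-\bar a)$, $1$ and $\infty$, while $\omega_1$ is $\rho^3$, $\rho^3$ and of order $\rho^2$.
\end{proof}

\begin{remark}
Trimming is essential. With $L=\rho^{-5/2}$ critical layers we have $F\to\infty$, and a majority vote over $\bm x_1,\dots,\bm x_L$ would recover almost all of $\bm x$. Yet the networks do not allow weak recovery. The reason is that layer $\ell$ carries only $O(n\omega_\ell)$ nats about $\bm x$ (Lemma~\ref{lem-info}).
\end{remark}

\begin{remark}
Some lower bound on the correlations is needed in (i). Take $\mu=0$, $a_\ell=2$, $\rho_\ell=1/n$ and $L=n^2$, so that $F_{1/4}=\infty$. Given $\bm x$, the law of $\pm\bm x_\ell$ has $\chi^2$-divergence $\sum_{k\ge1}\binom n{2k}n^{-4k}=O(n^{-2})$ from uniform. All layers together therefore carry $O(1)$ nats about $\bm x$, and the proof of Proposition~\ref{prop-rec-lower} with $D=[L]$ rules out recovery.
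\end{remark}

\subsection{Discussions and other related works}

\noindent{\bf Many layers and the critical point.} Li \cite{Li26} gives conditional computational lower bounds below the generalized KS threshold for $n^{o(1)}$ layers and communities. The many-layer model of \cite{LZZ24} has identical labels and layers of unknown type, so its difficulty is of another kind. For one contextual network with heterogeneous vertices, Le Minh \cite{LeM26} proves that recovery fails at the threshold, and uses a logarithmically divergent cycle score there. Our test at $F=1$ rests on the same divergence. It counts the decorated cycles of \cite{GHL26}, which extend those of \cite{MNS15,LS23}, and evaluates them by color coding \cite{AYZ95}.

\medskip\noindent{\bf Lower bounds.} The second moment setup and the matrix $\mathbf P$ below follow \cite{GHL26}. That recovery forces an exponentially large second moment is emphasized in \cite{Li26}; see also \cite{BMV+18}. We need more than this, because the discarded layers can be supercritical. We treat them as side information and bound their mutual information with $\bm x$ by a comparison with percolation. The comparison is inspired by information percolation \cite{AB20,PW20}. Applied edge by edge to a sparse SBM, that method loses a constant factor in the threshold, so we use an interpolation in the style of \cite{Mon05,CKPZ18} instead.

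\medskip\noindent{\bf Spectral methods.} Our recovery algorithm uses a symmetrized non-backtracking operator \cite{KMM+13,BLM15}, closely related to the Bethe Hessian \cite{SKZ14}. For a fixed number of Gaussian views, sharp spectral methods appear in \cite{YSL26,DHL26}. As in \cite{YSL26}, our weights put the informative eigenvalue at a known location. Unlike these works, we never bound the edge of the spectrum. Second moments of self-avoiding walks, a tool going back to \cite{Mas14,MNS18,HS17}, show that the relevant part of the approximate kernel is small. Held-out data then find the signal inside it. Cross-validation was used for block models in \cite{HS17}, and reduction to a small subspace via the Bethe Hessian in \cite{MRW24}. Our choice of weights is guided by the flow estimators of \cite{EKPS00}.

\medskip\noindent{\bf Open problems.} We have not optimized $c_0$. It would be interesting to find the thresholds for much smaller correlations, where finite-size effects enter. Our algorithms need the parameters, and their running time is too large for practice.

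\subsection{Notation and paper organization}

Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $\mathsf{KL}$ is relative entropy. Implied constants may depend on the bounds for $\gamma$ and $\mu$ and on fixed numbers $\eta,\delta$. They never depend on $L$ or on the parameters of the layers. We write $R_{\ell\ell'}=\E[\bm x_\ell(1)\bm x_{\ell'}(1)]$ for $0\le\ell,\ell'\le L$. This equals $1$ on the diagonal and $\rho_\ell\rho_{\ell'}$ off it. For $b\in[0,\infty)^{L+1}$ put
\[
K_{\ell\ell'}=R_{\ell\ell'}^2=\rho_\ell^2\rho_{\ell'}^2+(1-\rho_\ell^4)\mathbf 1_{\ell=\ell'},\qquad
\mathbf P(b)_{\ell\ell'}=\sqrt{b_\ell b_{\ell'}}\,K_{\ell\ell'}.
\]
The matrix $\mathbf P(b)$ is positive semidefinite. We set $\varsigma=\|\mathbf P(a)\|_{\op}$.

Section~\ref{sec-lower} contains the lower bounds. Section~\ref{sec-alg} describes the algorithms and deduces Theorem~\ref{thm-main}, and Section~\ref{sec-analysis} analyzes them. The appendices prove the remaining lemmas.

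\section{Information-theoretic lower bounds}\label{sec-lower}

We begin by relating $F$ to the spectrum of $\mathbf P$.

\begin{lemma}\label{lem-P}
(a) $\|\mathbf P(b)\|_{\op}\le1$ if and only if $\Theta(b)\le1$. In that case $\max b_\ell\le1$ and $\sum b_\ell\le n^{4c_0}$.

(b) If $F\le1-\delta$ with $\delta>0$, then $\varsigma\le1-\delta^2$. If $\varsigma\le1$, then $F\le\varsigma$.
\end{lemma}
\begin{proof}
Either condition in (a) forces $b_\ell\le1$. Then $\mathbb I-\mathbf P(b)=Q-vv^\top$, where $Q=\operatorname{diag}(1-(1-\rho_\ell^4)b_\ell)\succ0$ and $v_\ell=\rho_\ell^2\sqrt{b_\ell}$. This matrix is positive semidefinite exactly when $v^\top Q^{-1}v=\Theta(b)\le1$. Also $\Theta(b)\ge\sum\rho_\ell^4b_\ell$.

If $F\le1-\delta$, every denominator in $\Theta(a)$ is at least $\delta$. Hence $\Theta(a/(1-\delta^2))\le\Theta(a)/(1-\delta)\le1$. If $\varsigma\le1$, then $a_\ell\le\varsigma$ and $\Theta(a)\le\varsigma\,\Theta(a/\varsigma)\le\varsigma$.
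\end{proof}

Let $\widetilde\Pb$ be $\Pb$ conditioned on $\|\bm u\|^2\le(1+n^{-1/4})p$, an event of probability $1-o(1)$. Let $\Lambda_0^{\bm x}$ and $\Lambda_\ell^{\bm x}$ be the densities, relative to $\Qb$, of the laws of $\bm Y$ and $\bm G_\ell$ under $\widetilde\Pb(\cdot\mid\bm x)$. For an independent copy $(\bm x'_\ell)$ of the labels put $\bm\tau_\ell=\bm x_\ell\odot\bm x'_\ell$ and $m_\ell=\frac1n\sum_i\bm\tau_\ell(i)$. Given $\bm\tau_0$, the signs $\bm\tau_\ell(i)$ are independent with means $\rho_\ell^2\bm\tau_0(i)$. With $\tilde a_0=(1+n^{-1/4})a_0$, we have
\begin{align}
\E_\Qb[\Lambda_0^{\bm x}\Lambda_0^{\bm x'}]&=\widetilde\E\, e^{\mu m_0\langle\bm u,\bm u'\rangle}\le2e^{n\tilde a_0m_0^2/2},\label{eq-sm-Y}\\
\E_\Qb[\Lambda_\ell^{\bm x}\Lambda_\ell^{\bm x'}]&=\E\Big[\prod_{i<j}\Big(1+\frac{a_\ell}n\bm\tau_\ell(i)\bm\tau_\ell(j)\Big)\,\Big|\,\bm\tau_0\Big]\le\E\big[e^{na_\ell m_\ell^2/2}\mid\bm\tau_0\big].\label{eq-sm-G}
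\end{align}
For \eqref{eq-sm-Y}, remove the conditioning on $\bm u'$ at the cost of a factor $2$, and integrate over $\bm u'$.

\subsection{The detection lower bound}

\begin{proposition}\label{prop-det-lower}
If $F\le1-\delta$ and $\sum a_\ell^3=O(1)$, then $\E_\Qb[(\mathrm d\widetilde\Pb/\mathrm d\Qb)^2]=O(1)$. Hence $\Pb$ is contiguous to $\Qb$, and strong detection is impossible.
\end{proposition}
\begin{proof}
Let $b_0=n\tanh(\tilde a_0/n)=a_0+o(1)$, and let $b_\ell=a_\ell$ for $\ell\ge1$. Use $e^{\pm t}=\cosh t\,(1\pm\tanh t)$ in \eqref{eq-sm-Y}. The second moment is then at most a constant times
\begin{equation}\label{eq-ising}
\E\prod_{\ell=0}^L\prod_{i<j}\Big(1+\frac{b_\ell}n\bm\tau_\ell(i)\bm\tau_\ell(j)\Big).
\end{equation}
Form a graph on $[n]\times\{0,\dots,L\}$. It has horizontal edges $\{(i,\ell),(j,\ell)\}$ of weight $b_\ell/n$, and vertical edges $\{(i,0),(i,\ell)\}$ of weight $\rho_\ell^2$ for $\ell\ge1$. The weight of a subgraph is the product of its edge weights.

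A term in the expansion of \eqref{eq-ising} is a set of horizontal edges. Add the vertical edge at every $(i,\ell)$ of odd degree with $\ell\ge1$. The term has expectation equal to the weight of the resulting subgraph if all degrees are now even, and zero otherwise. Every even subgraph is an edge-disjoint union of cycles. So \eqref{eq-ising} is at most the exponential of the total weight of all cycles.

Between consecutive horizontal edges in layers $\ell$ and $\ell'$, a cycle follows the unique vertical path, which has weight $K_{\ell\ell'}$. A cycle has at least two horizontal edges, and if it has exactly two then they lie in different layers. The total weight is therefore at most
\[
\sum_{\ell\ne\ell'}b_\ell b_{\ell'}\rho_\ell^4\rho_{\ell'}^4+\sum_{k\ge3}\tr\,\mathbf P(b)^k\le\Theta(b)^2+\frac{\tr\,\mathbf P(b)^3}{1-\|\mathbf P(b)\|_{\op}}.
\]
Lemma~\ref{lem-P}, applied to $b$, gives $\|\mathbf P(b)\|_{\op}\le1-\delta^2/4$ for large $n$. Finally, $\mathbf P(b)$ is a rank-one perturbation of $\operatorname{diag}((1-\rho_\ell^4)b_\ell)$, so interlacing gives $\tr\,\mathbf P(b)^3\le1+\sum a_\ell^3$.
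\end{proof}

\subsection{The recovery lower bound}

\begin{proposition}\label{prop-rec-lower}
For every $\delta\in(0,1)$ there is $\eta>0$ with the following property. If $n$ is large and $F_\eta\le1+\eta$, then every estimator satisfies $\E_\Pb[\corr(\mathcal X)]\le2\delta$.
\end{proposition}

We use one lemma for the discarded layers and one for the retained layers. Both are proved in Appendix~\ref{app-lower}.

\begin{lemma}\label{lem-info}
There is an absolute constant $C_1$ such that, for large $n$, $I(\bm x;\bm G_\ell)\le C_1n\omega_\ell$ for all $\ell\in[L]$.
\end{lemma}

\begin{lemma}\label{lem-layer}
If $a_\ell\le1$ and $n$ is large, then
\[
\log\E\big[e^{na_\ell m_\ell^2/2}\mid\bm\tau_0\big]\le\tfrac n2\Theta_\ell(a_\ell)m_0^2+2a_\ell\sqrt n\log n.
\]
\end{lemma}

The next lemma shows that the retained data succeed only with exponentially small probability.

\begin{lemma}\label{lem-exp}
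Let $\eta\le\delta^4/100$, and let $D\subset[L]$ satisfy $a_0+\sum_{\ell\in[L]\setminus D}\Theta_\ell(a_\ell)\le1+\eta$. For large $n$, every estimator based on $\mathcal O=(\bm Y,(\bm G_\ell)_{\ell\notin D})$ satisfies $\widetilde\Pb(\corr(\mathcal X)\ge\delta)\le e^{-\delta^4n/200}$.
\end{lemma}
\begin{proof}
Let $\Lambda^{\bm x}=\Lambda_0^{\bm x}\prod_{\ell\in[L]\setminus D}\Lambda_\ell^{\bm x}$. Given $\mathcal O$, let $A$ be the set of $\bm x$ for which $\corr(\mathcal X)\ge\delta$. Draw $\bm x,\bm x'$ independently from the posterior conditioned on $A$. By Cauchy--Schwarz, $\E m_0^2=n^{-2}\|\E\,\bm x\bm x^\top\|_{\Fop}^2\ge\delta^2$. So $m_0^2\ge\delta^2/2$ has probability at least $\delta^2/2$. In terms of the uniform prior, this says
\[
\tfrac{\delta^2}2\big(\E_{\bm x}[\Lambda^{\bm x}\mathbf 1_{\bm x\in A}]\big)^2\le\E_{\bm x,\bm x'}\big[\Lambda^{\bm x}\Lambda^{\bm x'}\mathbf 1_{m_0^2\ge\delta^2/2}\big].
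\]
Averaging under $\Qb$ and applying Jensen's inequality, we get
\begin{equation}\label{eq-restricted}
\tfrac{\delta^2}2\,\widetilde\Pb(\corr(\mathcal X)\ge\delta)^2\le\E_{\bm x,\bm x'}\big[\mathbf 1_{m_0^2\ge\delta^2/2}\,\E_\Qb[\Lambda^{\bm x}\Lambda^{\bm x'}]\big].
\end{equation}
Recall that $\Theta_\ell(t)\ge t$ for $t\ge1$. So at most one retained layer has $a_\ell>1$, and it has $a_\ell\le1+\eta$. Lowering this value to $1$ on the right of \eqref{eq-sm-G} costs a factor at most $e^{\eta n/2}$. The retained $a_\ell$ sum to at most $2n^{4c_0}$. Thus \eqref{eq-sm-Y}, \eqref{eq-sm-G} and Lemma~\ref{lem-layer} give
\[
\E_\Qb[\Lambda^{\bm x}\Lambda^{\bm x'}]\le\exp\big(nm_0^2/2+\eta n+o(n)\big).
\]
By the Chernoff bound, $m_0$ takes any value $m$ with probability at most $e^{-n(m^2/2+m^4/12)}$. Hence the right side of \eqref{eq-restricted} is at most $\exp(n(\eta-\delta^4/48)+o(n))$, which proves the claim.
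\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-rec-lower}]
Let $D$ attain the minimum in $F_\eta$, and write $\bm G_D=(\bm G_\ell)_{\ell\in D}$. Let $\Pb'$ be obtained from $\widetilde\Pb$ by making $\bm G_D$ independent of $(\bm x,\mathcal O)$, with the same marginals. Conditional independence given $\bm x$ and Lemma~\ref{lem-info} yield
\[
\mathsf{KL}(\widetilde\Pb\|\Pb')=I(\bm x;\bm G_D)\le\sum_{\ell\in D}I(\bm x;\bm G_\ell)\le C_1\eta n.
\]
Let $B=\{\corr(\mathcal X)\ge\delta\}$. Under $\Pb'$ the estimator is a randomized function of $\mathcal O$, so Lemma~\ref{lem-exp} bounds $\Pb'(B)$. Data processing gives $\widetilde\Pb(B)\log(1/\Pb'(B))\le\mathsf{KL}(\widetilde\Pb\|\Pb')+\log2$. Therefore $\Pb(B)\le200C_1\eta/\delta^4+o(1)$, which is below $\delta$ for small $\eta$.
\end{proof}

\section{Efficient algorithms based on a matrix-weighted graph}\label{sec-alg}

Let $V=V^{\mathsf a}\sqcup V^{\mathsf b}$ consist of the $n$ \emph{subjects} and the $p$ \emph{features}. Two subjects are joined by one edge of each color $\ell\in[L]$. A subject and a feature are joined by one edge of color $0$. The labels are $\sigma_\ell(i)=\bm x_\ell(i)$ at a subject and $\sigma_0(k)=\bm u(k)$ at a feature. For an edge $e$ of color $\ell$ between $v$ and $w$, put $\sigma_e=\sigma_\ell(v)\sigma_\ell(w)$. Normalize the observation on $e$ as
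\[
A_e=\frac{\bm G_\ell(i,j)-\lambda_\ell/n}{\epsilon_\ell\lambda_\ell/n}\quad(\ell\ge1),\qquad A_e=\sqrt{n/\mu}\,\bm Y(i,k)\quad(\ell=0).
\]
If $\mu=0$, we set $A_e=0$ on color $0$, and all weights of color $0$ below are zero.

Each algorithm chooses weights $b=(b_0,\dots,b_L)$ and a hold-out probability $\zeta$. Let $\beta_\ell=b_\ell/n$ for $\ell\ge1$, and let $\beta_0=\sqrt{b_0/(np)}$. Draw i.i.d.\ variables $M_e\sim\operatorname{Ber}(1-\zeta)$ and put $X_e=\beta_\ell A_eM_e/(1-\zeta)$. Direct calculation gives
\begin{equation}\label{eq-moments}
\E_\Pb[X_e\mid\sigma]=\beta_\ell\sigma_e,\qquad
\E_\Pb[X_e^2\mid\sigma]=\begin{cases}\beta'_\ell(1+\kappa_\ell\sigma_e),&\ell\ge1,\\ \beta'_0(1+\mu\sigma_e^2/n),&\ell=0.\end{cases}
\end{equation}
Here $\kappa_\ell=\epsilon_\ell\frac{n-2\lambda_\ell}{n-\lambda_\ell}\in[0,1]$, and $\beta'$ is formed like $\beta$ from the weights
\[
b'_\ell=\frac{b_\ell^2}{(1-\zeta)a_\ell}\quad(\ell\ge1),\qquad b'_0=\frac{b_0^2}{(1-\zeta)^2a_0}.
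\]
Under $\Qb$ the $X_e$ are independent and centered, with variances $\beta'_\ell$.

Fix unit vectors $g_0,\dots,g_L\in\mathbb R^{L+1}$ with $\langle g_\ell,g_{\ell'}\rangle=R_{\ell\ell'}$. Let $X$ be the symmetric block matrix with blocks
\[
X_{vw}=\sum_{e\text{ joining }v,w}X_e\,g_{\ell(e)}g_{\ell(e)}^\top,\qquad v,w\in V,
\]
where $\ell(e)$ is the color of $e$.

\subsection{The detection statistic and its guarantee}

Take $b=a/\max\{1,\varsigma\}$, $\zeta=0$ and $\aleph=\lfloor\log\log n\rfloor$. Let $\mathfrak m=\sum_{j=3}^\aleph\tr\,\mathbf P(b)^j/(2j)$.

\begin{alg}[Detection]\label{alg-det}\leavevmode
\begin{enumerate}
\item For each $3\le k\le2\aleph$, assign the vertices independently and uniformly to $k$ classes. Let $D_{k,j}$ be the coordinate projection onto class $j$. Compute
\[
\tilde f=\sum_{k=3}^{2\aleph}\frac{k^k}{2k}\,\tr(D_{k,1}XD_{k,2}X\cdots D_{k,k}X).
\]
\item Average $\tilde f$ over $n$ independent repetitions of Step 1. Declare $\Pb$ if the average exceeds $\mathfrak m/2$.
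\end{enumerate}
\end{alg}

\begin{proposition}\label{prop-det-upper}
If $\sum a_\ell^3+1/(1-F)_+\to\infty$, then Algorithm~\ref{alg-det} achieves strong detection.
\end{proposition}

\subsection{The recovery statistic and its guarantee}

Suppose that $F_\eta\ge1+\eta$ for a constant $\eta\in(0,1)$. Put $N=\lfloor n^{5c_0}\rfloor$, $\zeta=1/N$ and $t=\eta^2/9$. We want critical weights that do not rely too much on layers of small cost. Write $d_\ell(y)=1/y-1+\rho_\ell^4$, so that $\Theta_\ell(y)=\rho_\ell^4/d_\ell(y)_+$. Set
\[
\bar d_0=\frac{1+t}{a_0},\qquad\bar d_\ell=(1+t)\,d_\ell(a_\ell)_++\frac{t\rho_\ell^4}{\omega_\ell}\quad(\ell\ge1),\qquad U=\sum_{\ell=0}^L\frac{\rho_\ell^4}{\bar d_\ell}.
\]
Define $b_\ell$ by $d_\ell(b_\ell)=U\bar d_\ell$. Finally, let $h_\ell=\rho_\ell^2/d_\ell(b_\ell)$ and $h'_\ell=\rho_\ell^2/d_\ell(b'_\ell)$. By construction,
\begin{equation}\label{eq-critical}
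\Theta(b)=\sum_{\ell=0}^L\rho_\ell^2h_\ell=1.
\end{equation}
The following lemma is proved in Appendix~\ref{app-weights}.

\begin{lemma}\label{lem-weights}
Uniformly in $0\le\ell\le L$,
\[
b'_\ell\le\big(1-\Omega(n^{-4c_0})\big)b_\ell,\qquad\Theta(b')\le1-\Omega(1),\qquad h_\ell=O(1),\qquad h_\ell h'_\ell=O(\rho_\ell^2).
\]
\end{lemma}

Consider vectors $\xi$ with a block $\xi_v\in\mathbb R^{L+1}$ for each $v\in V$, and a block $\xi_{vw}\in\mathbb R^{L+1}$ for each ordered pair $v\ne w$. Define the non-backtracking operator $\mathcal B$ by
\[
(\mathcal B\xi)_{vw}=X_{vw}(\xi_w-\xi_{wv}),\qquad(\mathcal B\xi)_v=\sum_{w\ne v}(\mathcal B\xi)_{vw}.
\]
Let $\Sigma$ change the sign of the pair blocks, and put $\mathcal H=\Sigma(\mathbb I-\mathcal B)$. This matrix is symmetric, because
\[
\langle\xi',\Sigma\mathcal B\xi\rangle=\sum_{v\ne w}\langle\xi'_v-\xi'_{vw},\,X_{vw}(\xi_w-\xi_{wv})\rangle.
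\]
Let $J$ be the isometry that sends $y\in\mathbb R^n$ to the vector with block $y(i)g_0$ at each subject $i$ and zeros elsewhere. Let $X^{\rm out}$ be built like $X$ from the held-out values $\beta_\ell A_e(1-M_e)/\zeta$. It acts on the vertex blocks and is zero on the pair blocks.

\begin{alg}[Recovery]\label{alg-rec}\leavevmode
\begin{enumerate}
\item Compute $\Pi=(\mathbb I+n^{4/5}\mathcal H^2)^{-1}$ and $\Phi=J^\top\Pi J$.
\item Compute $T=\Pi J(\Phi+n^{-1/10}\mathbb I)^{-1}$.
\item Output $\mathcal X=(T^\top X^{\rm out}T)^2$.
\end{enumerate}
\end{alg}

\begin{proposition}\label{prop-rec-upper}
If $F_\eta\ge1+\eta$ for all large $n$, then Algorithm~\ref{alg-rec} achieves weak recovery.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The quantity $F_\eta$ is nonincreasing in $\eta$. So the condition in (i) gives $F_\eta\ge1+\eta$ for some smaller $\eta$ and all large $n$, and Proposition~\ref{prop-rec-upper} applies. If the condition fails, then for every $\eta$ we have $F_\eta\le1+\eta$ infinitely often, and Proposition~\ref{prop-rec-lower} rules out recovery. For (ii), use Proposition~\ref{prop-det-upper}, or else Proposition~\ref{prop-det-lower} along a subsequence. Algorithm~\ref{alg-rec} performs a bounded number of products and inversions in dimension $O(n^2L)$. Algorithm~\ref{alg-det} takes $n^{4+o(1)}L^3$ operations.
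\end{proof}

\section{Statistical analysis of the algorithms}\label{sec-analysis}

Expectations are under $\Pb$ unless stated otherwise. Keep $N=\lfloor n^{5c_0}\rfloor$. We write $A\lesssim B$ if $A\le N^CB$ for large $n$, where $C$ is an absolute constant that does not depend on $c_0$. Only finitely many such constants occur, and we take $c_0$ so small that $N^C\le n^{1/100}$ for each of them.

Both algorithms have $\Theta(b)\le1$ and $\beta'_\ell\le\theta\beta_\ell$ for some $\theta\le1$. For detection we take $\theta=1$. For recovery, Lemma~\ref{lem-weights} allows $\theta=1-\Omega(n^{-4c_0})$, so that $n\theta^N=o(1)$.

Every monomial in the labels has nonnegative expectation. By \eqref{eq-moments}, so does every monomial in the labels and the $X_e$ in which no $X_e$ has degree above two. We refer to this as \emph{positivity}.

A \emph{trail} $\pi$ is a walk along $1\le k\le N+1$ distinct edges $e_1,\dots,e_k$ that visits no vertex more than twice. It is a \emph{path} if its vertices are distinct. Put
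\[
f_\pi=\prod_{j=1}^kX_{e_j}\prod_{j=1}^{k-1}R_{\ell(e_j)\ell(e_{j+1})}.
\]
We view the union of two trails as a multigraph, in which edges of different colors are different. Let $\chi$ be its number of vertices minus its number of edges. With $\partial$ the set of endpoints of the two trails, define
\[
\Gamma(\pi,\pi')=\E\Big[\big|\E[f_\pi f_{\pi'}\mid\text{labels on }\partial]\big|\prod_{k\in\partial\cap V^{\mathsf b}}(1+\bm u(k)^2)\Big].
\]
The next estimate, proved in Appendix~\ref{app-count}, controls all error terms coming from intersecting walks.

\begin{lemma}\label{lem-count}
For $j\in\{-1,0,1\}$, the sum of $\Gamma(\pi,\pi')$ over pairs of trails whose union is connected and has $\chi\le j$ is $\lesssim n^j$. The sum of $\Gamma(\pi,\pi)$ over paths of length $k$ is $\lesssim n\theta^k$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop-det-upper}}

For a cycle $C$ with between $3$ and $2\aleph$ edges, let $f_C$ be the product of its $X_e$ and of the factors $R_{\ell\ell'}$ at its vertices. Put $f=\sum_Cf_C$. By \eqref{eq-moments}, $\E f_C=\mathsf w(C)$, where $\mathsf w(C)$ is the product of $\beta_\ell$ over the edges and $K_{\ell\ell'}$ over the vertices.

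A passage between two subjects through a feature has total weight $p\beta_0^2=b_0/n$. Hence the cycles with $j\ge3$ subjects have total weight at most $\tr\,\mathbf P(b)^j/(2j)$, and this is attained up to a factor $1-o(1)$ when $j\le\aleph$. The cycles with two subjects have total weight at most $b_0\sum\rho_\ell^4b_\ell\le1$. Since $\tr\,\mathbf P(b)^j$ is nonincreasing in $j$,
\[
(1-o(1))\,\mathfrak m\le\E f=O(1+\mathfrak m).
\]
If $\varsigma\ge1$, then $\tr\,\mathbf P(b)^j\ge1$. If $\varsigma<1$, then $\tr\,\mathbf P(b)^j\ge F^j$ by Lemma~\ref{lem-P}, and $\tr\,\mathbf P(b)^3\ge\sum a_\ell^3$. So the hypothesis gives $\mathfrak m\to\infty$.

Under $\Qb$ the $f_C$ are centered and orthogonal, and $\E_\Qb f_C^2\le\mathsf w(C)$. Under $\Pb$, vertex-disjoint cycles are independent. Two distinct intersecting cycles have $\chi\le-1$, so such pairs contribute at most $o(1)$ to the variance by Lemma~\ref{lem-count}. Moreover $\E f_C^2\le(2+o(1))\mathsf w(C)$. Indeed, in the expansion of $\prod(1+\kappa_\ell\sigma_e)$, a nonempty proper subset of $C$ leaves some subject with exactly one sign. Thus $f$ has variance $O(\mathfrak m)$ under both laws.

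Finally, $\tilde f=\sum_C\alpha_Cf_C$, where the $\alpha_C$ are independent of the data, have mean $1$, and lie in $[0,(2\aleph)^{2\aleph}]$. Under both laws $\E[f_Cf_{C'}]\ge0$, so $\E\tilde f^2\le n^{o(1)}\E f^2$. The average of $n$ repetitions is therefore within $o(\mathfrak m)$ of $f$ in $L^2$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop-rec-upper}}

Call a vector a \emph{field} if its pair blocks vanish. For a field $s$, let $\mathsf S_0s=s$ and
\[
(\mathsf S_ks)_v=\sum_{v=v_0,v_1,\dots,v_k\text{ distinct}}X_{v_0v_1}\cdots X_{v_{k-1}v_k}s_{v_k}\qquad(k\ge1).
\]
Let $(\mathsf S_ks)_{vw}$ be the part of this sum with $v_1=w$. Define $\mathsf E_ks$ in the same way from the sequences $v_0,\dots,v_{k+1}$ in which $v_1,\dots,v_{k+1}$ are distinct and $v_0=v_j$ for some $j\ge3$. These sequences give trails that contain a cycle. By the definition of $\mathcal B$, we have $\mathcal B\mathsf S_ks=\mathsf S_{k+1}s+\mathsf E_ks$. Hence
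\begin{equation}\label{eq-telescope}
\mathcal H\mathsf S_ks=\Sigma(\mathsf S_k-\mathsf S_{k+1}-\mathsf E_k)s,\qquad
s-\Sigma\mathsf S_ms=\sum_{k<m}(\mathcal H\mathsf S_ks+\Sigma\mathsf E_ks).
\end{equation}

The \emph{basic fields} are $s_0,\dots,s_L$ and $s_*$. The field $s_\ell$ has block $\bm x_\ell(i)g_\ell$ at each subject $i$, and $s_*$ has block $n\beta_0\bm u(k)g_0$ at each feature $k$. All other blocks vanish. Note that $s_0=J\bm x$. Suppose a basic field $s$ is supported on the side $W\in\{V^{\mathsf a},V^{\mathsf b}\}$. Then \eqref{eq-moments} gives
\begin{equation}\label{eq-transfer}
\E[X_{vw}s_w\mid\text{labels of }v]=(\mathcal Ms)_v/|W|\qquad\text{for }w\in W\setminus\{v\},
\end{equation}
where
\[
\mathcal Ms_\ell=\sum_{\ell'=1}^Lb_{\ell'}K_{\ell\ell'}s_{\ell'}+\rho_\ell^2s_*,\qquad\mathcal Ms_*=b_0s_0.
\]
We extend $\mathcal M$ linearly. Put $\phi_\ell=\rho_\ell^2/(1-(1-\rho_\ell^4)b_\ell)\in[\rho_\ell^2,\rho_\ell^{-2}]$, so that $h_\ell=b_\ell\phi_\ell$. By \eqref{eq-critical} we have $Kh=\phi$. Therefore
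\begin{equation}\label{eq-fixed}
\bar s:=s_*+\sum_{\ell=0}^Lh_\ell s_\ell\quad\text{satisfies}\quad\mathcal M\bar s=\bar s.
\end{equation}
The formulas for $\mathcal M$ also give
\begin{equation}\label{eq-poisson}
s_*-b_0s_0=(\mathbb I-\mathcal M)s_*,\qquad s_\ell-\phi_\ell s_0=\phi_\ell\rho_\ell^{-2}(\mathbb I-\mathcal M)(s_\ell-\rho_\ell^2s_0).
\end{equation}
In each combination of basic fields above, the coefficients have absolute sum $\lesssim1$. So $L^2$ bounds for basic fields pass to these combinations by the triangle inequality.

The next two lemmas are proved in Appendices~\ref{app-crude} and~\ref{app-sharp}.

\begin{lemma}\label{lem-crude}
For every basic field $s$ and every $k\le N$,
\begin{gather*}
\E\|\mathsf S_ks\|^2+\E\|\mathsf S_kJ\|_{\Fop}^2\lesssim n,\qquad\E\|\mathsf E_ks\|^2+\E\|\mathsf E_kJ\|_{\Fop}^2\lesssim1,\\
\E\|\mathsf S_NJ\|_{\Fop}^2+\E\|\mathsf S_{N+1}s-\mathsf S_N\mathcal Ms\|^2\lesssim1.
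\end{gather*}
\end{lemma}

\begin{lemma}\label{lem-sharp}
The vector $y=J^\top\mathsf S_N\bar s$ satisfies $\E\langle\bm x,y\rangle=(1-o(1))n$ and $\E\|y\|^2=O(n)$.
\end{lemma}

The vector $y$ depends on the labels and is used only in the analysis. The spectral theorem gives
\begin{equation}\label{eq-filter}
0\preceq\Pi\preceq\mathbb I,\qquad\|\Pi\mathcal H\|_{\op}\le n^{-2/5},\qquad\|(\mathbb I-\Pi^{1/2})\xi\|\le n^{2/5}\|\mathcal H\xi\|.
\end{equation}
Put $\hat{\bm x}=T^\top s_0=(\Phi+n^{-1/10}\mathbb I)^{-1}\Phi\bm x$. Then $\|\hat{\bm x}\|^2\le n$ and $0\le\langle\bm x,\hat{\bm x}\rangle\le n$. We show that $\hat{\bm x}$ is correlated with $\bm x$, and that the algorithm nearly computes a multiple of $\hat{\bm x}\hat{\bm x}^\top$.

\medskip\noindent{\bf Step 1: $\hat{\bm x}$ is correlated with $\bm x$.} The ridge regression formula gives
\[
n-\langle\bm x,\hat{\bm x}\rangle=\min_\xi\big\{\|\bm x-J^\top\Pi^{1/2}\xi\|^2+n^{-1/10}\|\xi\|^2\big\}.
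\]
Take $\xi=\alpha\mathsf S_N\bar s$ for a small constant $\alpha>0$. By \eqref{eq-telescope}, \eqref{eq-fixed} and Lemma~\ref{lem-crude}, we have $\E\|\xi\|^2\lesssim n$ and $\E\|\mathcal H\xi\|^2\lesssim1$. By \eqref{eq-filter} and Lemma~\ref{lem-sharp}, the expected minimum is at most
\[
\E\|\bm x-\alpha y\|^2+o(n)\le\big(1-2\alpha+O(\alpha^2)+o(1)\big)n.
\]
So there is a constant $c>0$ such that $\Pb(\langle\bm x,\hat{\bm x}\rangle\ge cn)\ge c$ for large $n$.

\medskip\noindent{\bf Step 2: $\Pi J$ is small, and $\Pi$ aligns the basic fields.} Apply $\Pi$ to the second identity in \eqref{eq-telescope}, with $m=N$ and with $s$ ranging over the columns of $J$. Lemma~\ref{lem-crude} and \eqref{eq-filter} give
\begin{equation}\label{eq-dimension}
\E\|\Pi J\|_{\Fop}^2\lesssim n^{1/5}.
\end{equation}
For a basic field $s$, write
\[
s-\mathcal Ms=(s-\Sigma\mathsf S_{N+1}s)+\Sigma(\mathsf S_{N+1}s-\mathsf S_N\mathcal Ms)-(\mathcal Ms-\Sigma\mathsf S_N\mathcal Ms).
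\]
The same reasoning gives $\E\|\Pi(s-\mathcal Ms)\|^2\lesssim n^{1/5}$. By \eqref{eq-poisson}, uniformly in $\ell$,
\begin{equation}\label{eq-align}
\E\|\Pi s_\ell-\phi_\ell\Pi s_0\|^2+\E\|\Pi s_*-b_0\Pi s_0\|^2\lesssim n^{1/5}.
\end{equation}

\medskip\noindent{\bf Step 3: the held-out data.} The bounds in this step hold with probability $1-o(1)$, by Markov's inequality with a factor $N$ to spare. Let
\[
X^{(0)}=\frac1n\Big(\sum_{\ell=1}^Lb_\ell s_\ell s_\ell^\top+s_0s_*^\top+s_*s_0^\top\Big),\qquad X^{(1)}=\E[X^{\rm out}\mid\sigma,M]-X^{(0)},
\]
and let $X^{(2)}=X^{\rm out}-X^{(0)}-X^{(1)}$.

Put $\nu=2b_0+\sum_{\ell\ge1}b_\ell\phi_\ell^2$. Then $\nu\ge1$ by \eqref{eq-critical}. We have $\|s_\ell\|^2=n$, $\E\|s_*\|^2\le n$ and $\sum b_\ell\le N$. So \eqref{eq-align} implies
\[
\big\|\Pi X^{(0)}\Pi-\tfrac\nu n\Pi s_0s_0^\top\Pi\big\|_{\Fop}\lesssim n^{-2/5}.
\]

Next, $X^{(1)}=\sum_\ell\beta_\ell\big(\operatorname{diag}(\sigma_\ell)W_\ell\operatorname{diag}(\sigma_\ell)\big)\otimes g_\ell g_\ell^\top$. Here $W_\ell$ has entry $(1-M_e)/\zeta-1$ on each edge of color $\ell$, and its diagonal entries lie in $\{0,-1\}$. A symmetric matrix of size $O(n)$ with independent centered entries bounded by $N$ has expected operator norm $O(N\sqrt n)$ \cite[Section 4.4]{Ver18}. Also $\max_k|\bm u(k)|\le N$. Hence $\|X^{(1)}\|_{\op}\lesssim n^{-1/2}$, and \eqref{eq-dimension} gives $\|J^\top\Pi X^{(1)}\Pi J\|_{\Fop}\lesssim n^{-2/5}$.

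Finally, condition on $\sigma$, on $M$ and on the observations with $M_e=1$. This determines $\Pi$. The edge variables of $X^{(2)}$ are then independent and centered, with variances at most $2N^2\beta_\ell$. So the conditional expectation of $\|J^\top\Pi X^{(2)}\Pi J\|_{\Fop}^2$ is at most
\[
8N^2\sum_\ell\beta_\ell\sum_{v,w}\|(\Pi J)_v\|_{\Fop}^2\|(\Pi J)_w\|_{\Fop}^2\lesssim\frac{\|\Pi J\|_{\Fop}^4}n\lesssim n^{-3/5},
\]
where $(\Pi J)_v$ is the block of rows belonging to $v$.

Since $\|(\Phi+n^{-1/10}\mathbb I)^{-1}\|_{\op}\le n^{1/10}$, the three bounds combine to give
\[
\big\|T^\top X^{\rm out}T-\tfrac\nu n\hat{\bm x}\hat{\bm x}^\top\big\|_{\Fop}\lesssim n^{1/5}\,n^{-3/10}=n^{-1/10}.
\]
Therefore $\nu^{-2}\mathcal X$ is within $o(1)$ of $n^{-2}\|\hat{\bm x}\|^2\hat{\bm x}\hat{\bm x}^\top$ in Frobenius norm. On the event from Step 1 we have $\|\hat{\bm x}\|^2\ge c^2n$, and so $\corr(\mathcal X)\ge c^2-o(1)$. Since $\mathcal X\succeq0$, we always have $\corr(\mathcal X)\ge0$. Thus $\E[\corr(\mathcal X)]\ge c^3-o(1)$. \qed

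\appendix

\section{Supplementary proofs in Section~\ref{sec-lower}}\label{app-lower}

\subsection{Proof of Lemma~\ref{lem-info}}

Drop the index $\ell$. Write $\bm y=\bm x_\ell$ and $r=\rho+\Delta$, so that $\omega=\rho^2r$. Let $S\subset[n]$ contain each vertex independently with probability $s$, and put $\mathcal I(s)=I(\bm y_S;\bm G\mid S)$.

\medskip\noindent{\bf Part 1: reduction to revealed labels.} We use the strong data processing inequality for the binary symmetric channel \cite{AG76,PW17}. It states that if $B$ is a sign and $z$ is a sign of mean $\rho$ independent of $(A,B)$, then $I(A;Bz)\le\rho^2I(A;B)$. The right side is the information obtained by revealing $B$ with probability $\rho^2$.

We have $\bm x=\bm y\odot\bm z$ with $\bm z$ independent of $(\bm y,\bm G)$. As in \cite{PW17}, replace the coordinates of $\bm x$ by such revelations one at a time, conditioning on the other $n-1$ observations. This gives $I(\bm x;\bm G)\le\mathcal I(\rho^2)$.

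The coordinates of $\bm y$ are independent, so $\mathcal I'(s)=\sum_jI(\bm y(j);\bm G,\bm y_{S\setminus\{j\}}\mid S)$. This is nondecreasing in $s$, and hence so is $\mathcal I(s)/s$. If $r\ge\frac12$, we get $\mathcal I(\rho^2)\le\rho^2n\log2\le2n\omega$. Otherwise $a\le1+2r\le2$, and $\mathcal I(\rho^2)\le\rho^2r^{-2}\mathcal I(r^2)$. It remains to prove that $\mathcal I(s)=O(nr^3)$ for $s=r^2$.

\medskip\noindent{\bf Part 2: interpolation.} Consider two channels with a sign $B$ as input. Channel 0 outputs $\operatorname{Ber}(q(1+\epsilon B))$, where $q=\lambda/n$. Channel 1 reveals $B$ with probability $a/n$ and otherwise outputs nothing. Let $\mathsf D_j(m)$ be the relative entropy of the output of channel $j$ for an input of mean $m$, with respect to its output for a uniform input. From $(1+w)\log(1+w)-w=\sum_{k\ge2}\frac{(-w)^k}{k(k-1)}$ we get
\[
\mathsf D_0(m)=\sum_{k\ge2}q\epsilon^k\Big[(-1)^k+\Big(\frac q{1-q}\Big)^{k-1}\Big]\frac{m^k}{k(k-1)},\qquad
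\mathsf D_1(m)=\frac an\sum_{k\ge2\text{ even}}\frac{m^k}{k(k-1)}.
\]
Recall that $q\le\frac12$ and $a/n=q\epsilon^2/(1-q)$. It follows that $\mathsf D_j\le a/n$ and
\begin{equation}\label{eq-series}
\mathsf D_1(m)-\mathsf D_0(m)=\sum_{k\ge2}\frac{\alpha_km^k}{k(k-1)}\qquad\text{with }0\le\alpha_k\le a/n.
\end{equation}

Independently for each pair $e=\{i,j\}$, observe $\bm y(i)\bm y(j)$ through channel 1 with probability $t$, and through channel 0 otherwise. We always condition on $S$ and on the choice of channels. Let $\mathcal K(t)$ be the expected relative entropy of the outputs given $\bm y_S$, with respect to the outputs for independent uniform inputs. The variational formula for mutual information gives $\mathcal I(s)\le\mathcal K(0)$.

Let $m_e$ be the conditional mean of $\bm y(i)\bm y(j)$ given $\bm y_S$ and all outputs except the one at $e$. The chain rule, with $e$ revealed last, gives
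\[
\mathcal K'(t)=\sum_e\E[\mathsf D_1(m_e)-\mathsf D_0(m_e)].
\]
Let $\tilde m_e$ be the conditional mean when the output at $e$ is also used. That output carries conditional information at most $\max_{j,\pm}\mathsf D_j(\pm1)\le a/n$. So Pinsker's inequality gives $\E(\tilde m_e-m_e)^2\le4/n$, and hence $\E|\tilde m_e^k-m_e^k|\le2\min\{1,k/\sqrt n\}$.

The $\tilde m_e$ are the off-diagonal entries of a positive semidefinite matrix with unit diagonal. By the Schur product theorem, $\sum_e\tilde m_e^k\ge-n/2$ for every $k$. Inserting these bounds into \eqref{eq-series} yields $\mathcal K'(t)\ge-O(\sqrt n\log n)$. Therefore
\[
\mathcal I(s)\le\mathcal K(1)+O(\sqrt n\log n).
\]

\medskip\noindent{\bf Part 3: percolation.} At $t=1$ the revealed pairs form $\mathcal G(n,a/n)$. Write $i\sim j$ if $i$ and $j$ are connected, or if both of their components meet $S$. Then $|m_e|=1$ if $i\sim j$ without using $e$, and $m_e=0$ otherwise. Differentiating in the revealing probability, again by the chain rule, gives
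\[
\mathcal K(1)\le n\int_0^a\Pb_{\mathcal G(n,\alpha/n)}(1\sim2)\,\mathrm d\alpha.
\]

Consider a Galton--Watson tree with $\operatorname{Bin}(n,\alpha/n)$ offspring, and mark its vertices independently with probability $s$. Let $\vartheta$ be the probability that some vertex is marked. We claim that $\Pb(1\sim2)\le\vartheta^2+O(1/(s^2n))$.

Explore the component of $1$ one pair at a time, in uniformly random order, until a vertex of $S$ is found or the component is exhausted. The discovered set $A_1$ has expected size at most $1/s$. By symmetry, $\Pb(2\in A_1)\le1/(s(n-1))$. If $2\notin A_1$, explore in the same way from $2$ inside $[n]\setminus A_1$, obtaining $A_2$. In this case $1\sim2$ requires one of two events. The first is that both explorations find $S$, which has probability at most $\vartheta^2$. The second is that an edge joins $A_1$ to $A_2$. Every such pair is unexamined or known to be absent, so this has probability at most $\alpha/(s^2n)$. This proves the claim.

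We have $1-\vartheta=(1-s)(1-\alpha\vartheta/n)^n$. Taking logarithms gives
\[
(1-\alpha)\vartheta+\vartheta^2/2\le2s+4/n\le3r^2.
\]
Thus $\vartheta\le3r^2/(1-\alpha)$ for $\alpha\le1-r$, and $\vartheta\le6r$ for $\alpha\le1+2r$. It follows that $\int_0^a\vartheta^2\,\mathrm d\alpha=O(r^3)$. Altogether, $\mathcal I(s)=O(nr^3+r^{-4}+\sqrt n\log n)$. This is $O(nr^3)$, since $r\ge n^{-1/10}$. \qed

\subsection{Proof of Lemma~\ref{lem-layer}}

Fix $\alpha\in(0,1]$. For $t\in\mathbb R$ let $h=\operatorname{artanh}(\rho_\ell^2\tanh t)$. Then $|h|\le\rho_\ell^2|t|$ and
\[
\E[e^{t\bm\tau_\ell(i)}\mid\bm\tau_0]=\frac{\cosh t}{\cosh h}\,e^{h\bm\tau_0(i)}.
\]
The function $t^2/2-\log\cosh t$ increases with $|t|$, and $1/\Theta_\ell(\alpha)=1+(1/\alpha-1)\rho_\ell^{-4}$. Hence
\[
\frac1n\log\E[e^{tnm_\ell}\mid\bm\tau_0]\le\frac{t^2-h^2}2+hm_0\le\frac{t^2}{2\alpha}-\frac{h^2}{2\Theta_\ell(\alpha)}+hm_0\le\frac{t^2}{2\alpha}+\frac{\Theta_\ell(\alpha)m_0^2}2.
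\]
Taking $t=\pm\alpha z$ gives $\Pb(|m_\ell|\ge z\mid\bm\tau_0)\le2\exp(n\Theta_\ell(\alpha)m_0^2/2-n\alpha z^2/2)$. Integrating over $z\in[0,1]$, we obtain
\[
\log\E[e^{n\alpha m_\ell^2/2}\mid\bm\tau_0]\le\tfrac n2\Theta_\ell(\alpha)m_0^2+\log(1+n\alpha).
\]
If $a_\ell\ge n^{-1/2}$, take $\alpha=a_\ell$. Otherwise take $\alpha=n^{-1/2}$. By Jensen's inequality, the bound then holds for $a_\ell$ after its right side is multiplied by $a_\ell/\alpha$. It remains to note that $\frac{a_\ell}\alpha\Theta_\ell(\alpha)\le\frac{\rho_\ell^4a_\ell}{1-\alpha}\le\Theta_\ell(a_\ell)+2a_\ell n^{-1/2}$. \qed

\section{Supplementary proofs in Section~\ref{sec-alg}}\label{app-weights}

\subsection{Proof of Lemma~\ref{lem-weights}}

We first show that $U\ge1$. Let $D=\{\ell\ge1:d_\ell(a_\ell)_+<\sqrt t\,\rho_\ell^4/\omega_\ell\}$. For $\ell\in D$ we have $\bar d_\ell\le3\sqrt t\,\rho_\ell^4/\omega_\ell$, that is, $\rho_\ell^4/\bar d_\ell\ge\omega_\ell/\eta$. For the other indices, including $0$, we have $\rho_\ell^4/\bar d_\ell\ge\Theta_\ell(a_\ell)/(1+\eta)$. If $\sum_D\omega_\ell>\eta$, the first bound gives $U\ge1$. Otherwise the second gives $U\ge F_\eta/(1+\eta)\ge1$.

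Now fix $\ell$ with $a_\ell>0$ and drop the index. Put $\mathsf g=1/b-1/a=d(b)-d(a)$. Since $d(b)\ge(1+t)d(a)_+$ and $b\le1$,
\[
\mathsf g\ge\frac t2\,d(b)\ge\frac{t\rho^4}{2b}.
\]
We have $a/b^2\ge2/b-1/a$ and $\zeta=o(\rho^4)$. So for large $n$,
\[
\frac1{b'}\ge(1-2\zeta)\Big(\frac1b+\mathsf g\Big)\ge\frac1b+\frac{\mathsf g}2.
\]
Therefore $b/b'\ge1+t\rho^4/4$ and $d(b')\ge(1+t/4)d(b)$. Together with \eqref{eq-critical}, this proves the first two claims.

For $\ell=0$ the last two claims follow from $h'_0\le h_0=b_0\le1$. For $\ell\ge1$, the bound $d(b)\ge t\rho^4/\omega$ gives $h\le(\rho+\Delta)/t\le2/t$. If $\Delta\le2\rho$, then $hh'\le h^2\le9\rho^2/t^2$. If $\Delta>2\rho$, then $\mathsf g\ge-d(a)=\Delta-\rho^4\ge\Delta/2$. In that case $d(b')\ge\Delta/4$, and so $hh'\le6\rho^2/t$. \qed

\section{Supplementary proofs in Section~\ref{sec-analysis}}

\subsection{Proof of Lemma~\ref{lem-count}}\label{app-count}

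Call a vertex of $\pi\cup\pi'$ \emph{special} if it lies in $\partial$ or its degree is not $2$. The special vertices cut the union into \emph{strands}, whose two ends may coincide. A trail that passes through a nonspecial vertex uses both of its edges. So each strand is traversed in full, either by one trail or by both. Let $\mathsf w$ be the product of $\beta_\ell$ over the edges of a strand and of $K_{\ell\ell'}$ over its interior vertices.

\medskip\noindent{\bf One pair of trails.} Bound the factors $R_{\ell\ell'}$ at special vertices by $1$, and condition on the labels of these vertices. The strands are then independent. By \eqref{eq-moments}, a strand used once contributes $\mathsf w$ times one label at each end.

For a strand of length $k$ used twice, expand $\prod(1+\kappa_\ell\sigma_e)$. A nonempty proper subset of the strand leaves an interior subject with exactly one sign, so at most two terms survive. The interior features contribute $(1+O(1/n))^{N}\le2$. So the strand contributes $O(\theta^k\mathsf w)$, times a factor $1+\bm u(\cdot)^2$ for each end that is a feature.

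All degrees are at most $8$, so only bounded moments of $\bm u$ appear at each special vertex. If there are $m$ special vertices and $r$ strands, we get
\begin{equation}\label{eq-strands}
\Gamma(\pi,\pi')\le O(1)^{m+r}\,\theta^{\#\text{shared edges}}\prod_{\text{strands}}\mathsf w.
\end{equation}

\medskip\noindent{\bf One strand.} We claim that the sum of $\mathsf w$ over all strands with two given ends is $\lesssim1/n$. Suppose first that both ends are subjects. A \emph{step} is an edge between subjects or a passage through a feature. Between two given subjects, the steps of color $\ell$ have total weight $b_\ell/n$. By Lemma~\ref{lem-P}, the strands with $j\le N+1$ steps have total weight at most
\[
\tfrac1n\big\langle\sqrt b,\mathbf P(b)^{j-1}\sqrt b\big\rangle\le\tfrac1n\textstyle\sum_\ell b_\ell\le N/n.
\]
If an end is a feature, remove the edge there and sum over its other endpoint. This costs a factor $n\beta_0=O(1)$. The strands of which nothing remains have total weight $\beta_0$ or $n\beta_0^2$, and both are $O(1/n)$. This proves the claim, and with \eqref{eq-strands} it proves the second assertion of the lemma.

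\medskip\noindent{\bf Summation.} A pair of trails is determined by the special vertices, the two ends of each strand, the strands themselves, and the sequence of oriented strands followed by each trail. There are at most $(n+p)^m$ choices for the first item. Since $m,r\le3N$, there are $N^{O(m+r)}$ choices for the second and the fourth. So the pairs with given $m$ and $r$ contribute at most $N^{C(m+r)}n^{m-r}$, with $C$ absolute.

Here $m-r=\chi$. We have $\sum_v(\deg v-2)=-2\chi$, and every leaf is one of the at most four endpoints. So at most $4-2\chi$ vertices have degree above $2$. Hence $m\le8-2\chi$ and $m+r\le16-5\chi$. The required sum is at most
\[
\sum_{\chi\le j}3N\cdot N^{C(16-5\chi)}n^\chi\lesssim n^j,
\]
because $N^{5C}\le n/2$. \qed

\subsection{Proof of Lemma~\ref{lem-crude}}\label{app-crude}

The bounds for $\mathsf S_0$ are immediate. For the other operators $\mathsf S_k$ and $\mathsf E_k$, expand the squared norm and the colors. This gives a sum over pairs of trails with the same starting vertex, and each term has expectation $O(\Gamma(\pi,\pi'))$ in absolute value. We apply Lemma~\ref{lem-count}.

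The union is always connected, so $\chi\le1$. This gives the bounds for $\mathsf S_k$. For $\mathsf E_k$ the union contains a cycle, so $\chi\le0$. For $\mathsf S_NJ$ the two paths also have the same last vertex. Either they coincide, with total contribution $\lesssim n\theta^N$, or $\chi\le0$.

It remains to treat $\mathsf S_{N+1}s-\mathsf S_N\mathcal Ms$. Let $W$ be the side that supports $s$. This difference is a sum over paths $\pi$ of length $N$, in which the vector at the last vertex $v$ is
\[
\sum_{w\in W\setminus\pi}\Big(X_{vw}s_w-\frac{(\mathcal Ms)_v}{|W|}\Big)-\frac{|W\cap\pi|}{|W|}(\mathcal Ms)_v.
\]
The part coming from the last term has expected squared norm $\lesssim n\cdot n^{-2}$. The squared norm of the other part is a sum over pairs $(\pi,w)$ and $(\pi',w')$. By \eqref{eq-transfer}, a term has mean zero unless $w\in\pi'\cup\{w'\}$ and $w'\in\pi\cup\{w\}$. Restrict to such pairs and multiply out the two brackets.
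\begin{itemize}
\item Suppose both brackets contribute their first term. We get two paths of length $N+1$ from one vertex, each containing the last vertex of the other. If their union is a tree, they coincide. So the total is $\lesssim1+n\theta^N$.
\item Suppose only one bracket, say the one at $w$, contributes its second term. This brings a factor $\lesssim1/n$, and there are at most $N+2$ choices of $w$. The remaining sum over pairs of paths is $\lesssim n$.
\item Suppose both brackets contribute their second term. This brings a factor $\lesssim1/n^2$, and there are $O(n)$ choices of $(w,w')$. The remaining sum is again $\lesssim n$.
\end{itemize}
Each case contributes $\lesssim1$. \qed

\subsection{Proof of Lemma~\ref{lem-sharp}}\label{app-sharp}

The expected contribution of a path to $\bm x(i)y(i)$ is nonnegative and depends only on its colors. Requiring distinct vertices changes the number of paths with given colors by a factor $1-O(N^2/n)$. So \eqref{eq-transfer} and \eqref{eq-fixed} give
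\[
\E[\bm x(i)y(i)]=(1-o(1))\,\E\big[\bm x(i)\langle g_0,(\mathcal M^N\bar s)_i\rangle\big]=(1-o(1))\sum_\ell\rho_\ell^2h_\ell=1-o(1).
\]

In $\E\|y\|^2$, the pairs of paths whose union contains a cycle contribute $\lesssim1$ by Lemma~\ref{lem-count}. Every other pair consists of a common \emph{prefix}, possibly empty, that ends at some vertex $v$, followed by two otherwise disjoint tails. By positivity, we get an upper bound by counting the choices of vertices without regard to distinctness. Each tail then averages to $\bar s_v$, by \eqref{eq-transfer} and \eqref{eq-fixed}.

Along the prefix, expand $\prod(1+\kappa_\ell\sigma_e)$. In a nonempty subset, the first vertex of the first edge carries exactly one sign. So only the empty subset survives. The factors $1+\mu\sigma_e^2/n$ contribute $1+o(1)$ in total. Thus a prefix with colors $\ell_1,\dots,\ell_k$ contributes at most
\begin{equation}\label{eq-prefix}
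(1+o(1))\prod_{j=1}^k\big(K_{\ell_{j-1}\ell_j}\beta'_{\ell_j}\big)\cdot\E\langle g_{\ell_k},\bar s_v\rangle^2,\qquad\text{where }\ell_0=0.
\end{equation}

Fix the starting subject. Let $B'=\operatorname{diag}(b')$ and $\mathbf e_0=(1,0,\dots,0)^\top$. Put $Z=1/(1-\Theta(b'))$, which is $O(1)$ by Lemma~\ref{lem-weights}. Sum the product in \eqref{eq-prefix} over the nonempty prefixes that end at a subject with last color $\ell$. Grouping the edges into steps, the result is at most the $\ell$th entry of $\sum_{j\ge1}(B'K)^j\mathbf e_0$. The definition of $h'$ gives $B'K(\mathbf e_0+Zh')=Zh'$. Iterating this identity shows that the entry is at most $Zh'_\ell$.

For the prefixes that end at a feature, the corresponding sum is at most $p\beta'_0(1+Z\sum\rho_\ell^2h'_\ell)=O(1)$. At a feature we also have $\E\langle g_0,\bar s_v\rangle^2=n^2\beta_0^2=O(1)$.

At a subject,
\[
\langle g_\ell,\bar s_v\rangle=\rho_\ell\sum_{\ell'}\rho_{\ell'}h_{\ell'}\bm x_{\ell'}(v)+(1-\rho_\ell^2)h_\ell\bm x_\ell(v).
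\]
Given $\bm x(v)$, the sum over $\ell'$ has mean $\bm x(v)$ and variance at most $\max_{\ell'}h_{\ell'}=O(1)$, by \eqref{eq-critical}. Hence $\E\langle g_\ell,\bar s_v\rangle^2=O(\rho_\ell^2+h_\ell^2)$. Using $h_\ell h'_\ell=O(\rho_\ell^2)$, we conclude that
\[
\frac1n\E\|y\|^2=O\Big(1+\sum_\ell h'_\ell(\rho_\ell^2+h_\ell^2)\Big)=O\big(1+\Theta(b')+\Theta(b)\big)=O(1).
\]
This completes the proof. \qed

\begin{thebibliography}{KMM+13}
\small
\bibitem[AB20]{AB20} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
\bibitem[AG76]{AG76} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 1976.
\bibitem[AYZ95]{AYZ95} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM}, 1995.
\bibitem[BLM15]{BLM15} C. Bordenave, M. Lelarge, and L. Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. \emph{FOCS}, 2015.
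\bibitem[BMV+18]{BMV+18} J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem[CKPZ18]{CKPZ18} A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.}, 2018.
\bibitem[CNS22]{CNS22} A. Chatterjee, S. Nandy, and R. Sadhu. Detecting planted partition in sparse multi-layer networks. arXiv:2209.07554.
\bibitem[DHL26]{DHL26} H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\bibitem[DSMM18]{DSMM18} Y. Deshpande, S. Sen, A. Montanari, and E. Mossel. Contextual stochastic block models. \emph{NeurIPS}, 2018.
\bibitem[EKPS00]{EKPS00} W. Evans, C. Kenyon, Y. Peres, and L. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 2000.
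\bibitem[GHL26]{GHL26} S. Gong, D. Huang, and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
\bibitem[HS17]{HS17} S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem[KMM+13]{KMM+13} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a, and P. Zhang. Spectral redemption in clustering sparse networks. \emph{PNAS}, 2013.
\bibitem[LeM26]{LeM26} T. Le Minh. Learning from multiple networks at the community recovery boundary. arXiv:2612.46457.
\bibitem[Li26]{Li26} Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
\bibitem[LS23]{LS23} C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. \emph{J. Mach. Learn. Res.}, 2023.
\bibitem[LZZ24]{LZZ24} J. Lei, A. Zhang, and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.}, 2024.
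\bibitem[Mas14]{Mas14} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem[MN23]{MN23} Z. Ma and S. Nandy. Community detection with contextual multilayer networks. \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem[MNS15]{MNS15} E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 2015.
\bibitem[MNS18]{MNS18} E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 2018.
\bibitem[Mon05]{Mon05} A. Montanari. Tight bounds for LDPC and LDGM codes under MAP decoding. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem[MRW24]{MRW24} S. Mohanty, P. Raghavendra, and D. Wu. Robust recovery for stochastic block models, simplified and generalized. \emph{STOC}, 2024.
\bibitem[PW17]{PW17} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.
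\bibitem[PW20]{PW20} Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2020.
\bibitem[SKZ14]{SKZ14} A. Saade, F. Krzakala, and L. Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. \emph{NeurIPS}, 2014.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[YLS25]{YLS25} X. Yang, B. Lin, and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.
\bibitem[YSL26]{YSL26} X. Yang, S. Sen, and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
\end{thebibliography}

\end{document}
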